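# One waypoint suffices: two-phase routing for all symmetric norms on every graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lawler and Narayanan showed that on a rapidly mixing graph a single oblivious routing is competitive in every symmetric norm of the edge loads. They also showed that on some graphs with $m$ edges every oblivious routing loses a factor $\Omega(\sqrt m)$ in $\ell_1$ or in $\ell_\infty$. We prove that this obstruction disappears if traffic may pass through one intermediate vertex, called a waypoint.

Every connected simple undirected graph has one routing table, with one unit flow for each ordered pair of vertices, such that two-phase routing through suitable waypoints is $\log^{O(1)} m$-competitive for every demand and every symmetric norm. The distribution of the waypoints depends in general on the demand and the norm. For $\ell_p$ norms it can be made independent of the demand, so that the routing is oblivious.

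For partial permutations, compared with the best integral routing, a table with a single *path* for each ordered pair achieves a polylogarithmic ratio in every symmetric norm, with waypoints that depend on the permutation and the norm. These are existence theorems, and we do not optimize the exponent.

## 1 Introduction

Let a network be an undirected graph $G=(V,E)$ with $n$ vertices and $m$ edges. A demand $D=(d_{st})$ asks that $d_{st}$ units be sent from $s$ to $t$, and the cost of a routing is a norm of its vector of edge loads. An oblivious routing fixes a unit flow for every pair before the demand is known. We call such a collection of flows a *table*.

The subject began with the scheme of Valiant and Brebner [21] for the hypercube, in which a packet follows a fixed path to a random vertex and another fixed path from there to its target. Without the intermediate vertex, one path per pair gives polynomially large congestion on some permutation [3, 12]. Räcke [17, 18] proved that every graph has a table that is $O(\log n)$-competitive for congestion, and Englert and Räcke [5] extended this to each $\ell_p$ norm. Goranci, Henzinger, Räcke and Sricharan [9] recently showed that a single electrical routing with suitable resistances achieves the same bound. In these results the table depends on $p$.

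Lawler and Narayanan [14] studied whether one table can serve all norms. They proved that the electrical flow has competitive ratio at most $\min(\sqrt m,O(T_{mix}))$ in every symmetric norm, where $T_{mix}$ is the mixing time of the random walk. Bounds in terms of expansion appear in [13, 7]. They also proved that on general graphs $\sqrt m$ cannot be improved by any table. Thus the polylogarithmic guarantees for all norms at once have required a hypothesis on the graph.

We remove that hypothesis by restoring the intermediate vertex of Valiant and Brebner. The table is built from $G$ alone. Everything that depends on the objective or on the demand is carried by the name of one vertex. In traffic engineering this mechanism, usually with shortest paths as the table, is known as routing with two segments [2].

The closest earlier model is semi-oblivious routing [11], in which every pair stores several paths and chooses among them after seeing the demand. Zuzic, Haeupler and Roeyskoe [22] proved that $\Theta(\log n/\log\log n)$ paths per pair are necessary and sufficient for a polylogarithmic congestion ratio on permutations. They also treated congestion plus dilation. We store one path per pair and treat all symmetric norms. This does not contradict their lower bound, since a waypoint lets a packet use paths stored for other pairs.

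One cannot in general reduce all symmetric norms to polylogarithmically many. Gupta, Moondra and Singh [10] exhibit sets of vectors in $\mathbb R^m$ for which $m^{\Omega(1/\log\log m)}$ solutions are needed to approximate every symmetric norm within $O(\log m)$. Our proof rests on a more local count. After polylogarithmic losses, the number of different routings needed to replace paths with $h$ edges is only a small power of $h$. Such a path offers about $h$ waypoints. If every pair stores one of these routings at random, some waypoint on the path has the required routing on both sides.

We use the hop-constrained oblivious routing of Ghaffari, Haeupler and Zuzic [8] as a black box. Rounding a sorted vector to geometric scales is a standard device; see for instance [4]. The deletion argument in Lemma 5.3 is adapted from [22].

## 2 Our results

Throughout, $G$ is connected, simple, undirected and unweighted, and $m\ge2$. A table $\mathcal A$ sends a unit from $s$ to $t$ with load vector $a_{st}\in\mathbb R^E_{\ge0}$. A *waypoint rule* $\omega$ gives each ordered pair a probability distribution $\omega_{st}$ on $V$. Two-phase routing of $D$ produces the traffic

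$$t(D,\omega)=\sum_{s,t}d_{st}\sum_{u}\omega_{st}(u)\,(a_{su}+a_{ut}).$$

There is no cancellation between the two legs. We write $t_f$ for the traffic of a multi-flow $f$, and $\mathrm{opt}_X(D)$ for the least cost of routing $D$ in the norm $X$. Below, $C$ is an absolute constant.

**Theorem 2.1.** *Every graph $G$ has a table $\mathcal A$ with the following properties, where $\rho=O(\log^C m)$.*

1. *For every demand $D$ and every multi-flow $f$ that routes $D$, there is a waypoint rule $\omega$ such that*
$$\|t(D,\omega)\|_X\le\rho\,\|t_f\|_X\quad\text{for all symmetric norms }X.$$
*In particular, for every $D$ and $X$ some rule has cost at most $\rho\,\mathrm{opt}_X(D)$.*

2. *For every $p\in[1,\infty]$ there is a waypoint rule $\omega^p$ such that*
$$\|t(D,\omega^p)\|_p\le\rho\,\mathrm{opt}_p(D)\quad\text{for all demands }D.$$

The number of waypoints is optimal: with none, the ratio is $\Omega(\sqrt m)$ on some graphs by [14, Theorem 2.3]. The routing in part 2 is oblivious, so $\rho=\Omega(\log m)$ is necessary on grids [1].

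The waypoints need not be chosen centrally. Suppose that every edge has the same latency function $\gamma\ge0$, continuous and nondecreasing, with $y\gamma(y)$ convex. The total latency of a traffic vector $y$ is $\sum_e y_e\gamma(y_e)$. A rule with traffic $y$ is an *equilibrium* if each pair with positive demand uses only waypoints $u$ that minimize $\sum_e\gamma(y_e)(a_{su}(e)+a_{ut}(e))$.

**Corollary 2.1.** *For the table of Theorem 2.1, every such $\gamma$ and every demand $D$, the total latency of an equilibrium is at most that of any multi-flow that routes $2\rho D$.*

For permutations, which are the setting of [21], the table can consist of paths.

**Theorem 2.2.** *In every graph $G$ one can fix a single path $T_{st}$ for each ordered pair so that the following holds. Let $P_1,\dots,P_k$ be paths with distinct sources $s_i$ and distinct targets $t_i$, and let $x$ be their traffic when each carries one unit. Then there are vertices $u_1,\dots,u_k$ such that the traffic $y$ of the $2k$ paths $T_{s_iu_i},T_{u_it_i}$ satisfies*

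$$\|y\|_X\le O(\log^C m)\,\|x\|_X\quad\text{for all symmetric norms }X.$$

Section 6 gives three examples that explain the form of these statements. The table cannot be linear, part 2 of Theorem 2.1 does not extend to all symmetric norms, and Theorem 2.2 does not extend to comparison with fractional routings.

## 3 Definitions and Preliminaries

Paths are simple. A *multi-flow* $f$ assigns a weight $f(P)\ge0$ to each path with at least one edge. Its paths are those of positive weight. Its traffic is $t_f(e)=\sum_{P\ni e}f(P)$. It routes $D$ if the paths from $s$ to $t$ have total weight $d_{st}$.

**Definition 1.** *A table assigns to each ordered pair $(s,t)$ a probability distribution on paths from $s$ to $t$. For a table $\mathcal A$, the probability that this path contains $e$ is $a_{st}(e)$, and $a_{ss}=0$. For a table $R$ we write $r_{st}$.*

Tables are the oblivious algorithms of [14], with circulations removed.

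**Definition 2.** *A norm on $\mathbb R^E$ is symmetric if it is invariant under permutations and sign changes of the coordinates.*

Put
$$L=\lceil\log_2m\rceil,\qquad Q=(2L)^8,\qquad b=\lceil\log_Qm\rceil .$$
Any table has ratio at most $m^2$ in every symmetric norm, so we may assume that $m$ exceeds a large constant. In particular $b+1\le L$.

**Definition 3.** *For nonnegative vectors, $y\lesssim x$ means that $\|y\|_X\le L^{O(1)}\|x\|_X$ for all symmetric norms $X$, with an absolute constant in the exponent.*

We will compose this relation a bounded number of times and add at most $L^{O(1)}$ instances of it.

### 3.1 Majorization and interpolation

For nonnegative vectors, write $y\prec x$ if for every $k$ the sum of the $k$ largest entries of $y$ is at most the corresponding sum for $x$. The following is classical [15].

**Fact 3.1.** *$y\prec x$ if and only if $\|y\|_X\le\|x\|_X$ for all symmetric norms $X$. In that case $\sum_e g(y_e)\le\sum_e g(x_e)$ for every nondecreasing convex $g$.*

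If $x$ is integral, its $k$ largest entries sum to at least $\min(k,\|x\|_1)$. Hence

$$x\text{ integral},\quad\|y\|_\infty\le1,\quad\|y\|_1\le\|x\|_1\quad\Longrightarrow\quad y\prec x.\tag{3.1}$$

**Theorem 3.1 (Mityagin [16]).** *For every symmetric norm $X$ and every matrix $M$, $\|M\|_{X\to X}\le\max(\|M\|_{1\to1},\|M\|_{\infty\to\infty})$.*

The next lemma describes a traffic vector by capacities $c_v$ and lengths $Q^{-v}$.

**Lemma 3.1.** *Let $x\in\mathbb R^E_{\ge0}$ be nonzero. There are an integer $v_*$, a level $v(e)\in\{v_*-b,\dots,v_*\}$ for each edge, and numbers $c_v\in[\|x\|_\infty/m,\|x\|_\infty]$ for the integers $v\le v_*$, nonincreasing in $v$, such that:*

1. *$x_e\le c_{v(e)}$ for every edge $e$.*
2. *$\sum_e x_eQ^{-v(e)}\le2QL$.*
3. *If $v\le v_*$, $y\ge0$, $\|y\|_\infty\le c_v$ and $\|y\|_1\le Q^v$, then $y\prec x$.*
4. *If $x$ is integral, then every $c_v\ge1$.*

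*Proof.* Number the edges so that $x_1\ge\dots\ge x_m$, and put $S_i=x_1+\dots+x_i$. Let $v(i)=\lfloor\log_QS_i\rfloor$ and $v_*=v(m)$. Since $S_m\le mS_1$, the levels lie in the stated range. For $v\le v_*$ let $i_v$ be the least $i$ with $S_i\ge Q^v$, and put $c_v=S_{i_v}/i_v$. These averages are nonincreasing in $v$ and lie in $[x_1/m,x_1]$.

An edge $i$ of level $v$ has $i\ge i_v$, so $x_i\le x_{i_v}\le c_v$. This proves 1. Minimality of $i_v$ gives $x_{i_v}>0$, which proves 4. For 2,
$$\sum_i x_iQ^{-v(i)}\le Q\sum_i\frac{x_i}{S_i}\le Q\Big(1+\ln\frac{S_m}{S_1}\Big)\le2QL.$$
For 3, the $k$ largest entries of $y$ sum to at most $kc_v\le S_k$ if $k\le i_v$, and to at most $Q^v\le S_k$ otherwise. ∎

### 3.2 Some facts about routing and independence

**Theorem 3.2 (Englert–Räcke [5], and Räcke [18] for $p=\infty$).** *For each $p\in[1,\infty]$, some table routes every demand $D$ with $\ell_p$ cost $O(\log n)\,\mathrm{opt}_p(D)$.*

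**Theorem 3.3 (Ghaffari–Haeupler–Zuzic [8, Theorem 3.1]).** *Consider an undirected graph with $N$ vertices and polynomially bounded capacities, and let $h\ge1$. There is a table with two properties.*

1. *A pair at distance at most $h$ receives only paths with at most $h\log^{O(1)}N$ edges.*
2. *If a demand can be routed within the capacities on paths with at most $h$ edges, then the table routes it within $\log^{O(1)}N$ times the capacities.*

**Theorem 3.4 (a case of Finner's inequality [6]).** *Suppose that each of the events $\mathcal E_1,\dots,\mathcal E_j$ is determined by a subset of a family of independent random variables, and that each variable belongs to at most two of these subsets. Then $\mathbb P(\bigcap_i\mathcal E_i)\le\prod_i\mathbb P(\mathcal E_i)^{1/2}$.*

## 4 Using waypoints to derive uniform bounds

Theorem 2.1 follows from four propositions. Proposition 4.1 provides a family of tables, few of which are needed for paths of a given length. Proposition 4.2 restricts attention to polynomially many paths. Proposition 4.3 serves the short paths while leaving many entries of the table free. Proposition 4.4 fills those entries so as to serve the long paths.

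### 4.1 Types of paths

A *network* $\mathcal N$ will be a multigraph on $V$ made of copies of $E$. Each copy has a capacity and a length, common to all its edges. We write $\mathrm{cap}_{\mathcal N}$ for the capacity vector. Paths and traffic in $\mathcal N$ project to $G$. A *lift* of a path of $G$ is a choice of a copy for each of its edges. We use the following networks.

- The network $\mathcal N_\circ$ has one copy of $E$, with capacity $1$ and length $1/Q$.
- A *type* of *depth* $d\in\{0,\dots,b\}$ is a sequence $\tau=(\tau_0,\dots,\tau_d)$ with entries in $\{0,\dots,b\}$ and $\tau_0=0$. The network $\mathcal N_\tau$ has copies $0,\dots,d$. Copy $j$ has capacity $Q^{-\tau_j}$ and length $Q^{-j}$.

There are at most $L^d$ types of depth $d$.

**Lemma 4.1.** *For some $1\le\beta\le L^{O(1)}$, each of these networks has a table with two properties. Pairs at distance at most $2$ receive only paths of length at most $\beta$. A demand that can be routed on paths of length at most $2$ with traffic at most $\lambda\,\mathrm{cap}_{\mathcal N}$ is routed by the table with traffic at most $\beta\lambda\,\mathrm{cap}_{\mathcal N}$.*

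*Proof.* Scale the lengths so that the smallest is $2$, and the capacities so that the smallest is $1$. All of them become integers at most $2Q^b\le2Qm$. Subdivide each edge according to its length. The result is a simple graph with between $m$ and $m^{O(1)}$ vertices, to which Theorem 3.3 applies. ∎

Denote these tables, and also their projections to $G$, by $R_\circ$ and $R_\tau$.

**Proposition 4.1.** *Let $f$ be a multi-flow with traffic $x\ne0$. Assume one of the following.*

*(a) Its paths have at most $Q^z$ edges, where $z\in\{1,\dots,b\}$.*

*(b) Its paths have at most $2Q$ edges.*

*Then its paths can be divided into at most $2b+1$ classes, each with a scale $\lambda>0$ and a network $\mathcal N$. In case (a), $\mathcal N=\mathcal N_\tau$ for a type of depth at most $z$. In case (b), $\mathcal N=\mathcal N_\circ$. A class of total weight $W$ has these properties.*

1. *Its paths lift to paths of length at most $2$ in $\mathcal N$, with traffic at most $\lambda\,\mathrm{cap}_{\mathcal N}$.*
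2. *Suppose that a multi-flow in $\mathcal N$ has traffic at most $K\lambda\,\mathrm{cap}_{\mathcal N}$, and that the weighted sum of its path lengths is at most $KW$. Then its projected traffic $y$ satisfies $y\prec2KQ^2L^2x$.*
3. *If $x$ is integral, then $\lambda\,\mathrm{cap}_{\mathcal N}\ge1$ on every edge.*

*Proof.* Apply Lemma 3.1 to $x$ and put $\Lambda(P)=\sum_{e\in P}Q^{-v(e)}$. Then

$$\sum_Pf(P)\Lambda(P)\le2QL.\tag{4.1}$$

*Case (a).* Put $P$ in class $g$ if $Q^{-g-1}<\Lambda(P)\le Q^{-g}$. Every edge of such a path has level at least $g$. Also $v_*-b-z\le g\le v_*$, which bounds the number of classes.

Fix $g$. Let $\hat c_v$ be $c_v$ rounded up to an integer power of $Q$, and put $\lambda=\hat c_g$ and $d=\min(z,v_*-g)$. Define $\tau$ by
$$\hat c_{g+j}=\lambda Q^{-\tau_j},\qquad 0\le j\le d.$$
This is a type, because the $c_v$ are nonincreasing and within a factor $m$ of one another.

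Lift the edge $e$ to copy $j=\min(v(e)-g,z)$. The lift of $P$ has length at most
$$Q^g\Lambda(P)+|P|Q^{-z}\le2,$$
where $|P|$ is the number of edges of $P$. The chosen copy of $e$ carries at most $x_e\le c_{v(e)}\le\hat c_{g+j}$. This proves 1. Property 3 follows from Lemma 3.1(4).

By (4.1), $W\le2LQ^{g+2}$. For a multi-flow as in 2, the traffic $y^j$ on copy $j$ therefore satisfies
$$\|y^j\|_\infty\le KQ\,c_{g+j},\qquad\|y^j\|_1\le Q^jKW\le2KQ^2L\cdot Q^{g+j}.$$
Lemma 3.1(3) gives $y^j\prec2KQ^2Lx$. Summing over at most $L$ copies proves 2.

*Case (b).* Put $P$ in class $g$ if $g$ is the least level on $P$, and let $\lambda=c_g$. Properties 1 and 3 follow from parts 1 and 4 of Lemma 3.1. Since $\Lambda(P)\ge Q^{-g}$, we have $W\le2LQ^{g+1}$. A multi-flow as in 2 has $\|y\|_\infty\le Kc_g$ and $\|y\|_1\le QKW\le2KQ^2L\cdot Q^g$, so Lemma 3.1(3) applies again. ∎

The table of a class remains usable when the paths are cut at arbitrary vertices.

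**Corollary 4.1.** *In Proposition 4.1, let $R^P$ be the table of the network assigned to the class of $P$, and let $s,t$ be the ends of $P$. For every choice of vertices $u_P\in P$,*
$$\sum_Pf(P)\big(r^P_{s\,u_P}+r^P_{u_P\,t}\big)\lesssim t_f.$$

*Proof.* Within a class, the two pieces of each lift route the demands of the legs on paths of length at most $2$, with traffic at most $\lambda\,\mathrm{cap}_{\mathcal N}$. By Lemma 4.1, property 2 applies with $K=2\beta$. Now sum over the classes. ∎

For $i=0,\dots,L$, let $R^{(i)}$ be the table of Theorem 3.2 with $1/p=i/L$. The symbols $R_\circ$, $R_\tau$ and $R^{(i)}$ will be called *labels*. Their number is at most $2L^b+L+2\le m$, because $L^b\le(Qm)^{1/8}$.

**Proposition 4.2.** *There is a set $\mathcal P$ of at most $m^5$ paths of $G$ with two properties.*

1. *For every label $R$ and all $s\ne t$, the vector $r_{st}$ is a convex combination of indicator vectors of paths in $\mathcal P$ from $s$ to $t$.*
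2. *For every multi-flow $f$, some multi-flow $f'$ supported on $\mathcal P$ routes the same demand and has $t_{f'}\lesssim t_f$.*

*Proof.* By Carathéodory's theorem, $m+1$ paths suffice for each label and pair. This gives the first property. Every path has at most $m\le Q^b$ edges, so the second follows from Corollary 4.1 with $z=b$ and $u_P=t$. ∎

Call a path *short* if it has at most $Q$ edges, and *long* otherwise.

### 4.2 Freeing entries of the table

The single table $R_\circ$ serves all short paths. Many pairs can do without their own entry of $R_\circ$ by using the entry of a neighbor. The difficulty is to free enough pairs along every long path of $\mathcal P$.

**Lemma 4.2.** *There is a set $F$ of ordered pairs of distinct vertices such that:*

1. *If $(s,t)\in F$, then at least $\deg(s)/L^2$ neighbors $w\ne t$ of $s$ have $(s,w)\notin F$ and $(w,t)\notin F$.*
2. *If $P\in\mathcal P$ is a long path from $s$ to $t$, then at least $|P|/100$ of its interior vertices $u$ have $(s,u)\in F$ and $(u,t)\in F$.*

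*Proof.* Take a depth-first search tree of $G$. Let $\mathrm{par}(v)$ be the parent of $v$, or any neighbor of $v$ if $v$ is the root. Siblings in such a tree are not adjacent in $G$. Hence two adjacent vertices, neither of them the root, have different parents.

Form $F_0$ by including each pair $(s,t)$ with $t\notin\{s,\mathrm{par}(s)\}$ independently with probability $1/2$. Call a neighbor $w\ne t$ of $s$ a *detour* for $(s,t)$ if neither $(s,w)$ nor $(w,t)$ is in $F_0$. Let $F$ consist of the pairs $(s,t)\in F_0$ that have at least $\deg(s)/L^2$ detours. Property 1 holds because $F\subseteq F_0$.

The neighbors $w\ne t$ of $s$ are detours independently, each with probability at least $1/4$. By Chernoff's bound, with probability $1-n^2e^{-\Omega(L^2)}$ every pair $(s,t)$ with $\deg(s)>L^2$ has enough detours. On this event, every pair of $F_0$ that has at least one detour belongs to $F$.

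Let $P\in\mathcal P$ be a long path from $s$ to $t$. Form $\lfloor(|P|-1)/2\rfloor$ disjoint couples of consecutive interior vertices. Discard the couples, at most two, that contain the root or $\mathrm{par}(s)$. The vertices of a remaining couple have different parents, so we can name them $u,u'$ with $\mathrm{par}(u)\ne t$. Consider the event
$$(s,u),\,(u,t)\in F_0,\qquad(\mathrm{par}(s),u),\,(u,u'),\,(u',t)\notin F_0 .$$
The five pairs are distinct and the first two are eligible for $F_0$, so the event has probability at least $1/32$. Different couples involve disjoint sets of pairs, so their events are independent. With probability $1-e^{-\Omega(Q)}$, at least $|P|/100$ of them occur.

When the event occurs, $\mathrm{par}(s)$ is a detour for $(s,u)$ and $u'$ is a detour for $(u,t)$. A union bound over $\mathcal P$ shows that property 2 holds with positive probability. ∎

Define a rule $\omega^\circ$ as follows. If $(s,t)\notin F$, the waypoint is $t$. Otherwise it is uniform among the neighbors described in Lemma 4.2(1).

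**Proposition 4.3.** *Suppose that $\mathcal A$ agrees with $R_\circ$ outside $F$. If a multi-flow $f$ on short paths routes $D$, then $t(D,\omega^\circ)\lesssim t_f$.*

*Proof.* Put $x=t_f$. Every leg joins a pair outside $F$, so every leg is routed by $R_\circ$. We construct another multi-flow $f'$ for the demands of the legs.

If $(s,t)\notin F$, keep the paths of $f$ from $s$ to $t$. Otherwise divide each such path $P$ equally among the waypoints $w$. For the first leg use the edge $sw$. For the second, use the edge $ws$ followed by $P$, and erase loops. All these paths have at most $Q+1$ edges.

The total demand leaving $s$ is at most $\sum_{e\ni s}x_e$. Therefore
$$t_{f'}\le x+2L^2Mx,\qquad\text{where}\quad M(e,e')=\sum_{s\in e\cap e'}\frac1{\deg(s)}.$$
The matrix $M$ is symmetric and nonnegative, and its rows sum to $2$. Theorem 3.1 gives $t_{f'}\lesssim x$. Corollary 4.1 in case (b), applied to $f'$ with each $u_P$ the last vertex of $P$, gives $t(D,\omega^\circ)\lesssim t_{f'}$. ∎

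### 4.3 Filling the free entries

Define a probability distribution $q$ on labels. A type of depth $d$ has $q(R_\tau)=(2L)^{-d-1}$, and $q(R^{(i)})=(2L)^{-2}$. These values sum to at most $2/L$. The label $R_\circ$ receives the remainder, which is at least $1/2$.

For a long path put $z(P)=\lceil\log_Q|P|\rceil\ge2$. A label is *admissible* for $P$ if it is some $R^{(i)}$, or if it is $R_\tau$ with $\tau$ of depth at most $z(P)$. For such a label $R$, with $z=z(P)$,

$$q(R)^2\,|P|\ \ge\ (2L)^{-2z-2}\,Q^{z-1}=(2L)^{6z-10}\ \ge\ 4L^2.\tag{4.2}$$

**Proposition 4.4.** *There is a table $\mathcal A$ that agrees with $R_\circ$ outside $F$ and has the following property. For every long $P\in\mathcal P$ from $s$ to $t$ and every label $R$ admissible for $P$, some vertex $u=u(P,R)$ of $P$ has $a_{su}=r_{su}$ and $a_{ut}=r_{ut}$.*

*Proof.* Each pair in $F$ independently draws a label from $q$ and stores the entry of that label. Fix $P$ and $R$. The vertices supplied by Lemma 4.2(2) succeed independently, each with probability at least $q(R)^2$. By (4.2), all of them fail with probability at most $e^{-L^2/25}$. There are at most $m^6$ choices of $(P,R)$, so a union bound completes the proof. ∎

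*Proof of Theorem 2.1.* Take $\mathcal A$ from Proposition 4.4.

For part 1, Proposition 4.2 lets us assume that $f$ is supported on $\mathcal P$. Write $f=f_1+\dots+f_b$, where $f_1$ contains the short paths and, for $z\ge2$, $f_z$ contains the paths with $z(P)=z$. Route the demand of $f_1$ by $\omega^\circ$. By Proposition 4.3 its traffic is $\lesssim t_{f_1}$.

For $z\ge2$ apply case (a) of Proposition 4.1 to $f_z$. Each path $P$ receives an admissible label $R^P$. Send its weight through $u(P,R^P)$. Both legs then follow $R^P$, so by Corollary 4.1 the traffic is $\lesssim t_{f_z}$. Together these choices define a waypoint rule, and summing over $z$ proves part 1.

For part 2, choose $i$ with $|1/p-i/L|\le1/L$. The two corresponding norms are within a factor $m^{1/L}\le2$ of each other, so $R=R^{(i)}$ is $O(L)$-competitive in $\ell_p$. To define $\omega^p_{st}$, draw $P\in\mathcal P$ from the convex combination that represents $r_{st}$. If $P$ is short, use $\omega^\circ_{st}$. If it is long, use $u(P,R)$. This rule does not depend on the demand.

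Given $D$, the drawn paths form a multi-flow whose traffic $x$ satisfies $\|x\|_p\le O(L)\,\mathrm{opt}_p(D)$. The short paths contribute traffic $\lesssim x$ by Proposition 4.3. The legs of the long paths form a demand that the pieces of those paths route with traffic at most $x$. The table $\mathcal A$ routes these legs exactly as $R$ does, at cost $O(L)\|x\|_p$. ∎

*Proof of Corollary 2.1.* We use the argument of Roughgarden and Tardos [19]. Write $\Gamma(y)=\sum_ey_e\gamma(y_e)$. Let $y$ be the traffic of the equilibrium, and let $x$ be the traffic of a multi-flow that routes $2\rho D$. Scale that multi-flow by $1/\rho$ and apply Theorem 2.1. This gives a rule whose traffic $y'$ on $2D$ satisfies $y'\prec x$, so $\Gamma(y')\le\Gamma(x)$ by Fact 3.1.

The same rule has traffic $y'/2$ on $D$. The equilibrium condition and the monotonicity of $\gamma$ give
$$\Gamma(y)\le\tfrac12\sum_e\gamma(y_e)\,y'_e\le\tfrac12\big(\Gamma(y)+\Gamma(y')\big).$$
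Hence $\Gamma(y)\le\Gamma(x)$. ∎

## 5 Permutations and one path per pair

We now store one sample from each entry. The waypoints must then do two jobs: find the right label, and avoid the edges that the samples overload.

### 5.1 The table

The following ordering goes back to Sekanina [20].

**Lemma 5.1.** *On the closed walk that traverses each edge of a spanning tree twice, one can mark one visit to each vertex so that consecutive marks are at most three steps apart.*

*Proof.* Root the tree. Mark the first visit to each vertex of even depth and the last visit to each vertex of odd depth. An unmarked visit at even depth comes just after the last visit to a child, which is marked. An unmarked visit at odd depth comes just before the first visit to a child, which is marked. So no three consecutive visits are unmarked. ∎

The marks order $V$ cyclically. Let $N(s)$ be the set of the $L^2$ successors of $s$. Since $G$ is simple and $m$ is large, $n>2L^2$. The pairs $(s,u)$ with $u\in N(s)$ are *reserved*. For these, $T_{su}$ is the segment of the walk between the two marks, with loops erased.

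Every other pair of distinct vertices independently draws a label from $q$, and then a path from the entry of that label. For the labels $R_\circ$ and $R_\tau$ we remember the path in the network, and $T_{st}$ is its projection.

Call $(s,t)$ *near* if $t$ is among the $2L^2$ successors of $s$. A *request* consists of a path $P\in\mathcal P$, from $s$ to $t$, together with a label. There are two kinds.

- $P$ is long and the label is an admissible $R_\tau$. Fix as *candidates* $L^2/q(R_\tau)^2$ interior vertices $u$ of $P$ for which neither $(s,u)$ nor $(u,t)$ is reserved. These exist by (4.2), since reservation excludes at most $2L^2$ vertices. The *legs* of $u$ are $(s,u)$ and $(u,t)$.
- $P$ is short, $(s,t)$ is not near, and the label is $R_\circ$. The candidates are the vertices $u\in N(s)$. Here we count only $(u,t)$ as a leg of $u$. It is not reserved, and $u\neq t$.

The candidates are fixed before the table is drawn. A candidate is *open* if all its legs drew the label of the request. Its *route* then consists of the paths that they drew. The candidates of a request are open independently, and the expected number of open ones lies in $[L^2/2,L^2]$.

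The *reference route* of a request is obtained from a uniformly random candidate by drawing fresh paths for its legs from the label. Its distribution does not depend on the table.

Let $B$ be a set of edges of the label's network. A request is *$B$-safe* if its reference route avoids $B$ with probability at least $1/2$. It is *$B$-blocked* if the route of every open candidate meets $B$. A family of requests is *compatible* if they have one common label, distinct sources and distinct targets.

**Lemma 5.2.** *With positive probability both of the following hold.*

1. *Every request has at most $2L^2$ open candidates.*
2. *For every compatible family and every $B$, at most $|B|$ requests of the family are both $B$-safe and $B$-blocked.*

*Proof.* There are at most $m^6$ requests. By Chernoff's bound, the first statement fails with probability at most $m^6e^{-L^2/3}$.

For a $B$-safe request, the expected number of open candidates whose routes avoid $B$ is at least $L^2/4$. The candidates are independent, so the request is $B$-blocked with probability at most $e^{-L^2/4}$.

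In a compatible family the entry $(v,w)$ affects at most two requests, one with source $v$ and one with target $w$. By Theorem 3.4, any $j$ compatible $B$-safe requests are all $B$-blocked with probability at most $e^{-jL^2/8}$. A network has at most $m^2$ edges. Summing over labels, sets $B$ of size $j-1$ and families of size $j$, the second statement fails with probability at most
$$\sum_{j\ge1}m\cdot m^{2(j-1)}\cdot m^{5j}\,e^{-jL^2/8}=o(1).\qquad∎$$

Fix a table with these two properties.

### 5.2 Choosing the waypoints

**Lemma 5.3.** *Suppose that the reference routes of a compatible family have total expected traffic at most $c(e)$ on each edge $e$ of the network, where $c(e)\ge1$. Then one can choose an open candidate for every request so that the chosen routes have traffic $O(L^3)\,c(e)$ on each edge.*

*Proof.* Let the family have $k$ requests, and start with $B=\emptyset$. Each request uses its first open candidate whose route avoids $B$, if there is one. As long as some edge $e$ is used by more than $12L^2c(e)$ requests, add $e$ to $B$ and let those requests move on.

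A request abandons at most $2L^2$ candidates. When the process stops, the sum $c(B)=\sum_{e\in B}c(e)$ therefore satisfies $12L^2c(B)\le2L^2k$.

The requests left without a route are $B$-blocked. At most $|B|\le c(B)$ of them are $B$-safe. The expected number of reference routes that meet $B$ is at most $c(B)$, so at most $2c(B)$ requests are not $B$-safe. Thus at most $3c(B)\le k/2$ requests are left.

A route uses an edge at most twice, so the other requests produce traffic at most $24L^2c(e)$. Fix their routes and repeat with those that are left. Since $k\le n$, there are $O(L)$ rounds. ∎

*Proof of Theorem 2.2.* Ignore packets with $s_i=t_i$.

We first move the paths into $\mathcal P$. Proposition 4.2 gives each packet a distribution on $\mathcal P$, with total expected traffic $x'\lesssim x$. Draw one path for each packet independently, and let $x''$ be the traffic. By the inequalities of Chernoff and Markov, with positive probability $x''_e\le6x'_e+2L$ for all $e$ and $\|x''\|_1\le2\|x'\|_1$. Then
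$$x''\le6x'+\min(x'',2L).$$
The last vector has entries at most $2L$ and $\ell_1$ norm at most $L^{O(1)}\|x\|_1$. By (3.1), $x''\lesssim x$. So we may assume that every $P_i$ belongs to $\mathcal P$.

*Long paths.* For each $z\ge2$, apply case (a) of Proposition 4.1 to the packets with $z(P_i)=z$. Their traffic is integral. Each class, with its label $R_\tau$, is a compatible family of requests. The legs of its reference routes can be routed by pieces of the lifts. By Lemma 4.1, the expected reference traffic is at most $c=\beta\lambda\,\mathrm{cap}_{\mathcal N}$, and $c\ge1$ by Proposition 4.1(3).

Lemma 5.3 supplies waypoints with traffic $O(L^3)c$. Each chosen route has length at most $2\beta$. By Proposition 4.1(2), the projected traffic is $\lesssim x$. There are $O(L^2)$ classes in all.

*Short paths whose ends are not near.* Apply case (b) of Proposition 4.1 to these packets. Each class is a compatible family with label $R_\circ$, and its scale satisfies $\lambda\ge1$.

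The leg $(u,t_i)$ can be routed by following $T_{s_iu}$ backwards, then following $P_i$, and erasing loops. This uses at most $3L^2+Q\le2Q$ edges. The sources are distinct, so the backward segments add at most $2L^2$ to the traffic on any edge. By Lemma 4.1, the expected reference traffic is at most $\beta(\lambda+2L^2)\le3L^2\beta\lambda$. As before, Lemma 5.3 and Proposition 4.1(2) give waypoints for which the paths $T_{u_it_i}$ have traffic $\lesssim x$.

*Reserved paths.* It remains to route the short packets whose ends are near, and to count the paths $T_{s_iu_i}$ of the previous case. A near pair is joined by at most two consecutive reserved paths. In both cases a packet stays in the part of the walk that spans the $2L^2$ marks after its source. This traffic is at most $4L^2$ on each edge, and its $\ell_1$ norm is at most $6L^2k\le6L^2\|x\|_1$. By (3.1) it is $\lesssim x$. ∎

## 6 Three examples

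Let $\Theta_r$ consist of an edge $st$ and $r$ disjoint paths of $r$ edges from $s$ to $t$. This is the graph of [14, Theorem 2.3].

**Linear tables gain nothing from waypoints.** Electrical flows, with any resistances, satisfy $h_{su}+h_{ut}=h_{st}$ as signed flows. For any table with this property, $|h_{su}|+|h_{ut}|\ge|h_{st}|$ on every edge. The $\Omega(\sqrt m)$ lower bound on $\Theta_r$ therefore holds for such tables with any number of waypoints.

**For some symmetric norms the rule must depend on the demand.** Join $r^2$ copies of $\Theta_r$ in series and let $\|y\|_X=\max(\|y\|_\infty,\|y\|_1/r^2)$. Fix a table and a rule, and consider the unit demand across each copy. If one of these demands uses its direct edge with probability at least $1/2$, then that demand alone costs at least $1/2$, while its optimum is at most $1/r$. Otherwise all the demands together cost at least $r/2$, while their optimum is at most $1$. The ratio is at least $r/2$ in either case.

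**Single paths cannot compete with fractional routings.** Take $r\ge2$ layers of $r^2$ vertices and join consecutive layers completely. Join $s$ to the whole first layer and $t$ to the whole last layer. Then $n=r^3+2$ and $m=\Theta(r^5)$. Let $X$ be the sum of the $k$ largest absolute entries, where $k=(r-1)n\le r^4$.

The uniform unit flow from $s$ to $t$ costs at most $2+k/r^4\le3$. With one path per pair, there are at most $n$ two-phase walks from $s$ to $t$. From each walk select one edge in each of the $r-1$ gaps between layers. At most $k$ edges are selected, and any mixture of the walks puts total load at least $r-1$ on them. The ratio is thus $\Omega(m^{1/5})$.
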